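# Query-Optimal Recovery in Many-Community Block Models Is as Hard as Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Mukherjee, Oettershagen and Thejaswi showed that adaptive queries to a noisy neighborhood oracle can beat uniform queries for the exact recovery of two communities. They asked for sharp constants and for general adaptive strategies. We study how far this can go in block models of logarithmic degree with independent labels, known positive parameters, and an underlying graph strictly above the exact-recovery threshold.

Our main result is a computational lower bound. For every small $\varepsilon>0$ we construct models with at most $n^\varepsilon$ communities in which one query per vertex suffices, and two adaptive rounds need only $(\nu+\varepsilon)n$ queries. Yet unless NP = RP, no polynomial-time query rule succeeds on all of these models with $(1-\varepsilon)n$ queries. Here $\nu=1/\sqrt2$, or $\nu=1/2$ under the Unique Games Conjecture.

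For a fixed number of communities, we prove that the optimal budget is $\kappa n+o(n)$, where $\kappa$ is the value of an explicit nonconvex program. Given the parameters, $\kappa$ can be approximated in polynomial time within a factor of two, up to an arbitrarily small additive error. Under the Unique Games Conjecture, any smaller factor is NP-hard.

**Keywords** Stochastic block model, Adaptive querying, Query complexity, Hardness of approximation

## 1 Introduction

The stochastic block model (SBM) is the standard setting for asking when a hidden partition can be read off a network. When the whole graph is visible and degrees are logarithmic, exact recovery has a sharp threshold [1, 14]. For any fixed number of communities this threshold is an explicit Chernoff–Hellinger divergence, and an efficient algorithm attains it [2].

Basu, Mukherjee, Oettershagen and Thejaswi [5] considered a learner who must pay to see the graph. A query at a vertex returns each of its neighbors independently with probability $w$, and a subsampled copy of the graph may be available for free. For two communities and specific parameters, they gave two-stage strategies that beat uniform querying. They also showed that $\Omega(n)$ queries are needed without the free copy. They left open the optimal constants, and proposed designing general adaptive frameworks that match or outperform uniform querying in broader SBM regimes.

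This suggests a basic question: can an efficient learner always collect the savings that adaptivity makes possible? We show that it cannot, unless NP = RP. An edge can be revealed from either endpoint, so checking all pairs between two groups requires querying all of one group or all of the other. Choosing which groups to query is then a vertex cover problem.

**Our contributions are as follows.** Throughout, labels are independent, the parameters are known and positive, and the full graph is strictly above the exact-recovery threshold.

***(i) The optimal budget for a fixed number of communities.*** We identify the constant $\kappa$ such that $(\kappa+\varepsilon)n$ queries suffice, in three rounds, while $(\kappa-\varepsilon)n$ queries fail with any number of rounds (Theorem 1).

***(ii) The approximability of this budget.*** A linear program computes an allocation of cost at most $2\kappa+2\varepsilon$ (Theorem 2). On the other hand, for every graph $H$ on $h$ vertices, with vertex cover number $\tau(H)$, we construct a model whose $\kappa$ is within $\varepsilon$ of $\tau(H)/h$. Approximating $\kappa$ within any factor below $\sqrt2$ is therefore NP-hard. Under the Unique Games Conjecture (UGC), so is any factor below $2$ (Theorem 3).

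***(iii) Efficient adaptivity can be no better than uniform querying.*** We let the number of communities grow as a small power of $n$, keeping degrees logarithmic. Under UGC we obtain models in which uniform querying succeeds with $n$ queries and two adaptive rounds succeed with about $n/2$. Unless NP = RP, no polynomial-time query rule saves a constant fraction of $n$ on all of them (Theorem 4). Without UGC, $n/2$ becomes $n/\sqrt2$. The bound holds even if the final estimator has unlimited running time.

**Table 1.** Previous and new results. The constant $\nu$ is $1/\sqrt2$, or $1/2$ under UGC.

| Setting | Acquisition | #Queries | Outcome | Ref./Result |
|---|---|---|---|---|
| Two communities, oracle only | Any | $o(n)$ | Fails | [5] |
| Two communities, one example | Two stages | $n+o(n)$ | Succeeds | [5] |
| Fixed number of communities | Three rounds | $(\kappa+\varepsilon)n$ | Succeeds | Thm. 1 |
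| Fixed number of communities | Any | $(\kappa-\varepsilon)n$ | Fails | Thm. 1 |
| Models of Section 4 | Uniform | $n$ | Succeeds | Thm. 4 |
| Models of Section 4 | Two rounds | $(\nu+\varepsilon)n$ | Succeeds | Thm. 4 |
| Models of Section 4 | Polynomial time | $(1-\varepsilon)n$ | Success on all implies NP = RP | Thm. 4 |

**Technical challenges.** A learner may query fractions of communities, repeat queries, and react to every answer. The reduction must extract an integral cover from any such behavior. We achieve this by hiding rare subcommunities that can be excluded only by seeing that certain edges are absent. Excluding them takes almost all the information that one query provides, so partial coverage of both sides of an edge of $H$ is not enough. The analysis must also be uniform in the number of communities, so that the reduction runs in polynomial time.

**Related Work.** The model, and the idea of re-querying only doubtful vertices, come from [5]. Gadde et al. [9] used the same idea with label queries. Yun and Proutière [16, 17] studied adaptive sampling of individual vertex pairs and found an optimal allocation governed by Kullback–Leibler divergences. Theorem 1 follows their approach of change of measure and estimate-then-allocate, which goes back to Chernoff [6]. With pair sampling, information is linear in the allocation. With neighborhood queries it is neither linear nor concave, and this causes the hardness.

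Vertex covers also govern query problems under explorable uncertainty [4]. Our approximation algorithm combines disjunctive programming [3] with the doubling used to round vertex cover relaxations [10]. We use the hardness results of [8, 11, 12, 13] as black boxes. A recent preprint [15] announces a proof of UGC, which would remove that assumption from our statements. We do not rely on it.

## 2 Preliminaries

Write $\ell=\log n$. An SBM with $K\ge2$ communities is specified by a positive probability vector $\pi$ and a symmetric $K\times K$ matrix $Q$ with positive entries. The labels $\sigma_v$, $v\in[n]$, are independent with law $\pi$. Given the labels, each pair $uv$ is an edge of $G$ independently with probability $p_{uv}=Q_{\sigma_u\sigma_v}\ell/n$. *Exact recovery* means outputting the partition induced by $\sigma$. "W.h.p." means with probability $1-o(1)$.

Let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$, and let

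$$D=\min_{a\ne b}\ \max_{t\in[0,1]}\ \sum_c\pi_c\big(tQ_{ac}+(1-t)Q_{bc}-Q_{ac}^tQ_{bc}^{1-t}\big).$$

For fixed $(\pi,Q)$, exact recovery from all of $G$ is possible if and only if $D\ge1$ [2, Theorem 1]. We assume $D>1$.

**Model 1 (Oracle access, with an optional subsample).** Fix $w\in(0,1]$ and $s\in[0,1)$. The learner knows $(n,\pi,Q,w,s)$ and sees a graph $G_{\rm sub}$ that keeps each edge of $G$ independently with probability $s$. It then makes at most $k$ adaptive queries. A query at $v$ returns each neighbor of $v$ in $G$ independently with probability $w$, using fresh randomness. A *round* is a batch of queries chosen together.

The cases $s=0$ and $s>0$ are the two observation models of [5]. Put $z=1-w$, with $0^0=1$. The transcript $T$ consists of $G_{\rm sub}$ and all queries and responses. If $v$ is queried $R_v$ times in $T$, the *exposure* of the pair $uv$ is

$$\rho_{uv}=1-(1-s)z^{R_u+R_v}.$$

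Our lower bounds are uniform over deterministic learners, so by averaging they hold for randomized learners. They rest on two lemmas, proved in Appendix A.

**Lemma 1 (Transcript likelihood).** *Fix a deterministic learner. For any array $(p_{uv})$ of independent edge probabilities, the probability of a transcript $T$ is*

$$c(T)\prod_{uv\text{ revealed}}p_{uv}\prod_{uv\text{ not revealed}}(1-\rho_{uv}p_{uv}),$$

*where $c(T)$ does not depend on the array.*

**Lemma 2 (One-vertex alternatives).** *Fix a deterministic learner. Let $\mathcal E$ be a set of pairs $(\sigma,T)$ such that every nonempty class of $\sigma$ has at least three vertices and*

$$\sum_{\sigma'}\Pr(\sigma',T)\ge\Gamma\Pr(\sigma,T),$$

*where $\sigma'$ ranges over the labelings that differ from $\sigma$ at exactly one vertex. Then $\Pr(\text{exact recovery and }\mathcal E)\le1/\Gamma$.*

Call $\nu<1$ a *hard value* if, for every $\eta>0$, it is NP-hard to distinguish $h$-vertex graphs with $\tau(H)\le(\nu+\eta)h$ from those with $\tau(H)\ge(1-\eta)h$. The value $1/\sqrt2$ is hard [8, 11, 12]. Under UGC, the value $1/2$ is hard [13]. Vertex weights in these results are removed in the standard way, by duplicating vertices.

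## 3 Community Recovery with a Fixed Number of Communities

### 3.1 The Optimal Query Budget

An *allocation* $x\in[0,\infty)^K$ spends $x_a$ queries per vertex, on average, in community $a$. Its cost is $\pi\cdot x$. Let $\phi$ be the piecewise linear function on $[0,\infty)$ that interpolates $\phi(j)=z^j$ at the integers. Define

$$M_{abc}=\pi_c\,\mathrm{kl}(Q_{ac},Q_{bc}),\qquad \theta_{ac}(x)=1-(1-s)z^{\lfloor x_a\rfloor}\phi(x_c),\qquad I_{ab}(x)=\sum_cM_{abc}\,\theta_{ac}(x).$$

Call $x$ *feasible* if $I_{ab}(x)\ge1$ for all $a\ne b$, and set

$$\kappa=\min\{\pi\cdot x:\ x\text{ feasible}\}.\tag{1}$$

The floor appears because every vertex must be recovered, including the least queried vertices of a community.

**Theorem 1.** *Fix $(\pi,Q,w,s)$ with $D>1$, and let $\varepsilon>0$.*

1. *For every feasible $x$, a three-round learner achieves exact recovery w.h.p. with $(\pi\cdot x+\varepsilon)n$ queries.*
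2. *Every learner with at most $(\kappa-\varepsilon)n$ queries achieves exact recovery with probability $o(1)$.*

> **Algorithm 1: Three-round recovery from an allocation $x$**
>
> 1. Query $\lceil n/\sqrt\ell\rceil$ seed vertices once, and compute preliminary labels for all other vertices.
> 2. Query each vertex with preliminary label $a$ either $\lfloor x_a\rfloor$ or $\lfloor x_a\rfloor+1$ times, with average $x_a$. Accept its label if its neighbor counts are typical for $a$.
> 3. Query each seed and each rejected vertex a constant number of further times, and classify it from these responses.

*Proof sketch.* A vertex of community $b$ looks typical for $a$ with probability about $n^{-I_{ab}(x)}$. If all these exponents exceed one, Algorithm 1 accepts no wrong label and rejects only $o(n)$ vertices. If one is below one, linearly many one-vertex relabelings together outweigh the truth, and Lemma 2 applies. See Appendix B.

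**Example 1.** The example of [5] has two communities of equal mass, within- and between-community parameters $16$ and $1$, $s=0$, and $w=1-2^{-1/6}$. For $x_1,x_2<1$, adding the two constraints gives $\pi\cdot x\ge2/(15w\log16)\approx0.441$, and $x_1=x_2$ attains this. Any other allocation costs at least $1/2$. So with independent labels the optimal budget is about $0.441n$. The strategy of [5], for exactly balanced labels, uses $n+o(n)$.

### 3.2 Approximating the Budget Within a Factor of Two

The feasible set of (1) need not be convex. However, each constraint is convex up to a factor of two.

**Lemma 3 (Doubling).** *Let $f:[0,\infty)^K\to[0,\infty)$ be convex and coordinatewise nonincreasing, and let $X=\{x:z^{\lfloor x_a\rfloor}f(x)\le B\}$. If $x$ lies in the convex hull of $X$, then $2x\in X$.*

*Proof.* Write $x=\mathbb EY$ for a finitely supported random point $Y\in X$, and let $r$ be an integer median of $\lfloor Y_a\rfloor$. Since $\Pr(Y_a\ge r)\ge1/2$, we have $\lfloor2x_a\rfloor\ge r$.

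Let $y=\mathbb E[Y\mid\lfloor Y_a\rfloor\le r]$. The conditioning event has probability at least $1/2$, so $2x\ge y$ coordinatewise. On that event $z^rf(Y)\le B$, so $z^rf(y)\le B$ by convexity. Hence $z^{\lfloor2x_a\rfloor}f(2x)\le z^rf(y)\le B$. ∎

**Theorem 2.** *Fix rational $w$ and $s$. Given rational $(\pi,Q)$ and $\varepsilon\in(0,1)$ with $D\ge1+\varepsilon$, one can compute a feasible allocation of cost at most $2\kappa+2\varepsilon$, in time polynomial in the input length. The number of communities is part of the input.*

*Proof sketch.* Replace each constraint by its convex hull, solve the resulting linear program, and double the solution. See Appendix B.

## 4 Community Recovery with Efficiently Chosen Queries

Fix $w$, $s$ and $\varepsilon\in(0,1/2)$. Put

$$\rho=s+(1-s)w,\qquad \gamma=\frac{(1-s)w\varepsilon}{4\rho}\le\frac\varepsilon4,\qquad \lambda=\frac{1+\gamma}{\rho},\qquad \Lambda=\frac{240\lambda}{w\varepsilon}.$$

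Choose $\delta\in(0,1)$ with $\mathrm{kl}(\delta,1+\gamma)>1$. Then choose a rational $\mu\in(0,\varepsilon/4)$ so small that

$$(3e\lambda\mu/\delta)^\delta\le e^{-2}\qquad\text{and}\qquad(1-\mu)\lambda\big(1-\gamma/4-\mu^{\gamma/4}\big)\ge1+\gamma/4.\tag{2}$$

This is possible because $\lambda(1-\gamma/4)>1+\gamma/4$.

**The model $\mathcal M_\varepsilon(H)$.** Let $H$ be a graph on $[h]$, with $h\ge2$. For each $a\in[h]$ there is:

- a *marked* label $(a,c)$ of mass $\mu/h^2$, for each neighbor $c$ of $a$ in $H$;
- a *plain* label $(a,a)$ of mass $1/h-\mu\deg_H(a)/h^2$.

The *family* $F_a$ consists of the vertices whose label has first coordinate $a$. Each family has mass $1/h$. Set

$$Q_{(a,c),(a',c')}=\begin{cases}\Lambda h&\text{if }a=a',\\ \lambda h&\text{if }a\ne a'\text{ and }(c=a'\text{ or }c'=a),\\ \mu&\text{otherwise.}\end{cases}$$

Thus a vertex labeled $(a,c)$ behaves like a plain member of $F_a$, except that it has about $\lambda\ell$ extra edges into $F_c$.

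There are at most $h^2$ communities. Expected degrees are $\Theta(\ell)$, with constants independent of $H$. Appendix C checks that $D\ge1+\gamma/4$. In the next two lemmas, all $o(1)$ terms are uniform over graphs with $h\le n^\gamma$.

### 4.1 Why Must the Queries Form a Vertex Cover?

Call $a\in[h]$ *heavy* if the vertices of $F_a$ receive at least $(1-\varepsilon)n/h$ queries in total.

**Lemma 4.** *Let $h\le n^\gamma$. For every learner in $\mathcal M_\varepsilon(H)$, the probability that it achieves exact recovery while the heavy indices fail to cover $H$ is $o(1)$. This holds even if the learner is told the family of every vertex.*

*Proof sketch.* Suppose neither endpoint of an edge $ac$ is heavy. Then many plain vertices of $F_a$ are unqueried, and $F_c$ has been queried too little to rule out that they carry the label $(a,c)$. See Appendix C.

### 4.2 Querying a Vertex Cover Succeeds

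**Lemma 5.** *Let $h\le n^\gamma$. In $\mathcal M_\varepsilon(H)$, a computationally unrestricted two-round learner achieves exact recovery w.h.p. with $(\tau(H)/h+\varepsilon)n$ queries. Querying every vertex once also suffices.*

*Proof sketch.* A small first round identifies the families. The second round queries the families of a minimum vertex cover. The extra edges of each marked vertex are then exposed from at least one side. See Appendix C.

### 4.3 The Computational Barrier

From now on $w\in(0,1]$, $s\in[0,1)$ and $\varepsilon\in(0,1/4)$ are fixed rationals, $\nu$ is a hard value, and $\eta=\varepsilon/4$.

**Theorem 3.** *Given rational $(\pi,Q)$, it is NP-hard to distinguish $\kappa\le\nu+\varepsilon$ from $\kappa\ge1-\varepsilon$, even when $D-1$ is bounded below by a positive constant. Hence it is NP-hard to approximate $\kappa$ within any factor below $\sqrt2$, or below $2$ under UGC.*

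*Proof.* The model $\mathcal M_\eta(H)$ is computable from $H$ in polynomial time. Fix $H$ and let $n\to\infty$. A learner with $k$ queries makes at most $kh/((1-\eta)n)$ indices heavy. Comparing Lemmas 4 and 5 with Theorem 1 therefore gives

$$(1-\eta)\frac{\tau(H)}h\le\kappa\le\frac{\tau(H)}h+\eta.$$

The two cases of the vertex cover problem give $\kappa\le\nu+2\eta$ and $\kappa\ge(1-\eta)^2$, respectively. ∎

Theorem 3 concerns computing a constant. Since Lemmas 4 and 5 allow $h$ to grow, we also obtain a lower bound on the learner itself.

**Theorem 4 (Main theorem).** *There is an infinite class of instances $(n,\pi,Q)$, with $K\le n^\varepsilon$, expected degrees $\Theta(\log n)$, and $D-1$ bounded below by a positive constant, such that:*

1. *Querying every vertex once permits exact recovery w.h.p.*
2. *A two-round learner achieves exact recovery w.h.p. with $(\nu+\varepsilon)n$ queries.*
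3. *Unless NP = RP, no learner that chooses its queries in randomized polynomial time, and makes at most $(1-\varepsilon)n$ of them, succeeds with probability bounded away from zero on all large instances of the class. No restriction is placed on the time used to compute the final estimate.*

*Proof.* Let $\gamma$ be the constant of the construction $\mathcal M_\eta$. The class consists of the models $\mathcal M_\eta(H)$ with $\tau(H)\le(\nu+\eta)h$ and $n=h^{\lceil1/\gamma\rceil}$. Then $K\le n^{2\gamma}\le n^\varepsilon$, and Lemma 5 gives items 1 and 2.

Suppose a learner violates item 3. Given any graph $H$, sample the labels and the graph of $\mathcal M_\eta(H)$ for this $n$. Simulate the learner's queries, stopping if it exceeds its time or query bound. This takes polynomial time, and rounding the sampling probabilities changes the law by $o(1)$ in total variation.

Since we drew the labels ourselves, we can compute the heavy set. Its size is at most

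$$\frac{1-\varepsilon}{1-\eta}\,h<(1-\eta)h.$$

Accept if and only if it covers $H$.

If $\tau(H)\ge(1-\eta)h$, we never accept. If $\tau(H)\le(\nu+\eta)h$ and $h$ is large, the learner would succeed with probability bounded away from zero. By Lemma 4, we then accept with probability bounded away from zero. Small graphs are handled by brute force. An NP-hard problem thus has a polynomial-time algorithm with one-sided error, so NP = RP. ∎

*Remark.* Item 3 holds, with the same proof, for learners who are told the families. With that information, the learner of Lemma 5 is efficient apart from finding the cover. The barrier therefore lies in choosing where to query.

## 5 Conclusion

With a fixed number of communities, the savings available from adaptive neighborhood queries are described exactly, to first order, by program (1). That program contains vertex cover. With many communities, and unless NP = RP, no efficient query rule can guarantee to beat uniform querying whenever a large saving is possible.

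**Scope and Limitations.** The hardness is worst-case over model parameters and needs the number of communities to grow. It says nothing against efficient strategies for two communities. Our labels are independent, whereas [5] uses exactly balanced labels. Theorem 2 approximates the constant in the fixed-$K$ threshold, and does not bound the gap between learners when $K$ grows. When $\kappa=0$, we do not determine the sublinear order of the budget.

**Future Work.** It remains open how large the gap between efficient and unrestricted learners can be for growing $K$, and whether program (1) is easy for typical parameters.

## A Omitted proofs from Section 2

**Proof of Lemma 1.** Give each pair its own independent variables: an edge indicator, a subsampling coin, and one coin for each potential query to each endpoint. A deterministic learner produces $T$ exactly when these variables agree with every answer recorded in $T$. This is an intersection of independent events, one for each pair.

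For a revealed pair, the edge must be present and the coins must show a prescribed pattern. This has probability $p_{uv}$ times a factor independent of the array. For any other pair, it must not happen that the edge is present and one of its $1+R_u+R_v$ coins succeeds. This has probability $1-\rho_{uv}p_{uv}$. ∎

**Proof of Lemma 2.** Fix $T$, and consider the labelings $\sigma$ with $(\sigma,T)\in\mathcal E$ that induce the learner's output partition. Two distinct such labelings differ on a whole class, hence on at least three vertices. Their sets of one-vertex modifications are therefore disjoint, and

$$\Gamma\sum_{\text{such }\sigma}\Pr(\sigma,T)\le\sum_{\text{all }\sigma'}\Pr(\sigma',T).$$

Now sum over $T$. The argument is unchanged if $T$ includes side information about $\sigma$. ∎

## B Omitted proofs from Section 3

### B.1 Basic facts

Put $J(y,u)=\sum_c\mathrm{kl}(y_c,u_c)$, $q_a=(\pi_cQ_{ac})_c$, and $M_{ab}=\sum_cM_{abc}=J(q_a,q_b)$.

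**(F1)** For scalars $y\ge0$ and $u,v>0$,

$$t\,\mathrm{kl}(y,u)+(1-t)\,\mathrm{kl}(y,v)=\mathrm{kl}(y,u^tv^{1-t})+tu+(1-t)v-u^tv^{1-t}.$$

Summing over coordinates gives $\max\{J(y,rq_a),J(y,rq_b)\}\ge rD$ for all $y$, all $r>0$ and all $a\ne b$. Taking $r=1$ and $y=q_a$ gives $M_{ab}\ge D>1$. In particular, feasible allocations exist.

**(F2)** The function $\phi$ is convex and nonincreasing. On $(j,j+1)$ we have $\phi'=-wz^j\le-w\phi$, so $\phi(x+\varepsilon)\le e^{-w\varepsilon}\phi(x)$. For feasible $x$ it follows that

$$M_{ab}-I_{ab}(x+\varepsilon\mathbf 1)\le e^{-w\varepsilon}(M_{ab}-1),$$

and therefore $I_{ab}(x+\varepsilon\mathbf 1)>1$.

**(F3)** Each $I_{ab}$ is upper semicontinuous, because $z^{\lfloor x\rfloor}$ is lower semicontinuous. So the minimum in (1) is attained.

**(F4)** Let $N=(N_1,\dots,N_K)$ have independent coordinates. Suppose each is a sum of independent Bernoulli variables with parameters $o(1)$, and $\mathbb EN/\ell\to u\in(0,\infty)^K$. Then $\ell^{-1}\log\mathbb Ee^{t\cdot N}\to\sum_cu_c(e^{t_c}-1)$. The Gärtner–Ellis upper bound [7, Theorem 2.3.6] gives, for every fixed closed set $C\subseteq[0,\infty)^K$,

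$$\Pr(N/\ell\in C)\le n^{-\inf_{y\in C}J(y,u)+o(1)}.$$

### B.2 Proof of Theorem 1, part 2

We may take the budget to be $k\le(\kappa-2\varepsilon)n$. Let $V_c$ be community $c$. W.h.p., $|V_c|=(\pi_c+o(1))n$ for all $c$ and all degrees are $O(\ell)$. We work on this event.

**Step 1: Neighbor counts concentrate for any learner.** Let $N_{vc}$ be the number of revealed edges from $v$ to $V_c$, and let $e_{vc}=n^{-1}\sum_{u\in V_c\setminus\{v\}}\rho_{uv}$.

Fix $\sigma$ and $v\in V_a$. Suppose that, for each $c$, the probabilities of the pairs between $v$ and $V_c$ are changed to $Q'_c\ell/n$, where $Q'_c=\Theta(1)$. By Lemma 1 and the degree bound, the log-likelihood of $T$ changes by

$$\sum_c\Big[N_{vc}\log\frac{Q'_c}{Q_{ac}}-(Q'_c-Q_{ac})e_{vc}\ell\Big]+O(\ell^2/n).\tag{3}$$

Change only one coordinate, taking $Q'_c=e^tQ_{ac}$ with $t=\pm\ell^{-1/2}$. Then (3) equals $t(N_{vc}-Q_{ac}e_{vc}\ell)+O(1)$. A likelihood ratio has expectation at most one. By Markov's inequality, the inequality

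$$|N_{vc}-Q_{ac}e_{vc}\ell|\le\ell^{2/3}\tag{4}$$

fails on our event with probability $O(e^{-\ell^{1/6}})$. Call $v$ *typical* if (4) holds for all $c$. W.h.p., all but $o(n)$ vertices are typical.

**Step 2: Some constraint is violated.** Let $\bar x_c$ be the average of $R_v$ over $V_c$, and put $x=\bar x+\varepsilon\mathbf 1$. For large $n$, $x$ lies in the compact set $\{x\ge0:\pi\cdot x\le\kappa-\varepsilon/2\}$, which contains no feasible point. By (F3), the maximum of $\min_{a\ne b}I_{ab}$ on this set is $1-\xi$ for a constant $\xi>0$. Choose $a\ne b$ with $I_{ab}(x)\le1-\xi$.

A vertex with $R_v>\lfloor x_a\rfloor$ has $R_v>x_a$. Such vertices form at most a fraction $\bar x_a/x_a\le1-\varepsilon\pi_a/\kappa$ of $V_a$. Hence $\Omega(n)$ typical vertices $v\in V_a$ have $R_v\le\lfloor x_a\rfloor$.

By Jensen's inequality, the average of $z^{R_u}=\phi(R_u)$ over $V_c$ is at least $\phi(\bar x_c)\ge\phi(x_c)$. So each of these vertices satisfies $e_{vc}\le\pi_c\theta_{ac}(x)+o(1)$ for all $c$.

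**Step 3: Relabeling.** Relabel one such $v$ as $b$. By (3) and (4), the log-likelihood changes by

$$-\ell\sum_ce_{vc}\,\mathrm{kl}(Q_{ac},Q_{bc})+o(\ell)\ \ge\ -(I_{ab}(x)+o(1))\ell\ \ge\ -(1-\xi/2)\ell.$$

The prior changes by the constant factor $\pi_b/\pi_a$. Summing over the $\Omega(n)$ choices of $v$, Lemma 2 applies on an event of probability $1-o(1)$ with $\Gamma=\Omega(n^{\xi/2})$. ∎

### B.3 Proof of Theorem 1, part 1

Replace $x$ by $x+(\varepsilon/2)\mathbf 1$. By (F2), all $I_{ab}(x)>1$ and all $\theta_{ac}(x)>0$. We show that Algorithm 1 succeeds w.h.p. with $(\pi\cdot x+o(1))n$ queries. The learner stops if it would exceed its budget. Draw the oracle coins of each round in advance for all vertices, whether or not they are queried.

**Round 1.** Let $S$ be the first $m=\lceil n/\sqrt\ell\rceil$ vertices, and let $U=[n]\setminus S$. The responses inside $S$ form an SBM with edge probabilities $dQ/m$, where $d=(1-z^2)m\ell/n\to\infty$. The rows of $Q$ are distinct because $D>1$.

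We use [2, Corollary 2]: if $Q$ has distinct rows, then for every $\xi>0$ and every large enough constant $d_0$, an algorithm labels a $1-\xi$ fraction of an SBM with edge probabilities $d_0Q/m$ correctly w.h.p., up to a permutation of the labels. Thin our graph and let $\xi\to0$ slowly. This gives seed labels that agree with $g\circ\sigma$ on all but $o(m)$ seeds, for some permutation $g$.

The sum of squared degrees inside $S$ has expectation $O(md^2)$. By Cauchy–Schwarz, the mislabeled seeds meet $o(md)$ edges w.h.p. The empirical class proportions and rescaled edge densities thus converge to $(\pi,Q)$ permuted by $g$. Rename the classes to fit $(\pi,Q)$ best. Then w.h.p. $g$ preserves both $\pi$ and $Q$. Condition on $\sigma$ and on the data inside $S$, and replace $\sigma$ by $g\circ\sigma$. This changes neither the partition nor any edge probability.

For $v\in U$, count the seeds in each estimated class whose response contains $v$. This vector has mean $(wq_{\sigma_v}+o(1))m\ell/n$, and each variance is at most the corresponding mean. Give $v$ the label $b$ for which $wq_bm\ell/n$ is nearest. By Chebyshev's inequality, the error probability is $o(1)$.

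So w.h.p. the resulting classes $\tilde V_c\subseteq U$ contain $o(n)$ errors in total. They depend only on pairs meeting $S$. Condition also on the variables of those pairs. The pairs inside $U$ remain independent.

**Round 2.** Query each vertex of $\tilde V_a$ exactly $\lfloor x_a\rfloor$ times. Query its first $\lfloor(x_a-\lfloor x_a\rfloor)|\tilde V_a|\rfloor$ vertices once more. This costs $(\pi\cdot x+o(1))n$.

For $v\in\tilde V_a$, let $N_{vc}$ count the vertices $u\in\tilde V_c$ such that $uv$ is revealed by $G_{\rm sub}$, by a query to $u$, or by one of the first $\lfloor x_a\rfloor$ queries to $v$. If $\sigma_v=b$, then uniformly in $v$,

$$\mathbb EN_v/\ell\to y^{ab}:=\big(\pi_c\,\theta_{ac}(x)\,Q_{bc}\big)_c.$$

For $b\ne a$ we have $J(y^{aa},y^{ab})=I_{ab}(x)>1$. Choose $\xi>0$ so that $J(\cdot,y^{ab})>1$ on the closed ball of radius $\xi$ about $y^{aa}$, for all $a\ne b$. Accept the label of $v\in\tilde V_a$ if $N_v/\ell$ lies in this ball.

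By (F4) and a union bound, w.h.p. no wrong label is accepted. By Chebyshev's inequality, a correct label is rejected with probability $o(1)$. So w.h.p. only $o(n)$ vertices are rejected.

**Round 3.** Choose an integer $L$ and a number $\zeta$ with $1<\zeta<rD$, where $r=1-z^L$. By (F1), the compact sets $C_b=\{y:J(y,rq_b)\le\zeta\}$ are pairwise disjoint. Let $2d_1>0$ be the least distance between them.

For $v\in U$, count the distinct vertices of each $\tilde V_c$ in $L$ fresh responses at $v$. Divide by $\ell$, and choose the label $b$ with the nearest $C_b$. The normalized count vector has mean $rq_{\sigma_v}+o(1)$. An error requires it to be at distance at least $d_1$ from $C_{\sigma_v}$. By (F4), this has probability at most $n^{-\zeta+o(1)}$.

Thus w.h.p. the test would be correct for every $v\in U$. We have not conditioned on Round 2, so no selection bias arises when we run it only on the rejected vertices. All labels in $U$ are now correct w.h.p.

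Query each seed $L$ times in the same round, and apply the same test against the final classes of $U$. These equal the true classes w.h.p. For the true classes, the same error bound holds when we condition only on $\sigma$ and the data inside $S$. Round 3 costs $o(n)$ queries. ∎

### B.4 Proof of Theorem 2

The constraint $I_{ab}(x)\ge1$ is equivalent to

$$z^{\lfloor x_a\rfloor}f(x)\le B,\qquad f(x)=\sum_cm_c\phi(x_c),\qquad m_c=\frac{M_{abc}}{M_{ab}},\qquad B=\frac{1-1/M_{ab}}{1-s}.$$

The weights $m_c$ sum to one, and $B\ge\varepsilon/2$ by (F1).

**Truncation.** Choose a positive integer $L=O(\log(2/\varepsilon))$ with $z^L\le(\varepsilon/2)(e^{-w\varepsilon/2}-e^{-w\varepsilon})$. Let $x^*$ be optimal and put $x'_c=\min\{x^*_c+\varepsilon,L\}$. We claim that, for every constraint,

$$z^{\lfloor x'_a\rfloor}f(x')\le e^{-w\varepsilon}B+z^L\le e^{-w\varepsilon/2}B.\tag{5}$$

If $x'_a=L$, the left side is at most $z^L$. Otherwise $\lfloor x'_a\rfloor\ge\lfloor x_a^*\rfloor$, and (F2) gives $\phi(x'_c)\le e^{-w\varepsilon}\phi(x^*_c)+z^L$. In both cases (5) follows.

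**Rational coefficients.** Round each $m_c$ up and each $B$ down to a rational, within a factor $e^{w\varepsilon/4}$. This takes polynomial time, because a nonzero $\mathrm{kl}(u,v)$ is at least $(\sqrt u-\sqrt v)^2$ and because $M_{ab}-1\ge\varepsilon$. Let $X_{ab}$ be the set defined by the rounded constraint. By (5), $x'$ lies in every $X_{ab}$. Any point in every $X_{ab}$ is feasible for (1).

**The linear program.** With $f$ and $B$ now denoting the rounded versions, $X_{ab}\cap[0,L]^K$ is the union over $r=0,\dots,L$ of the sets

$$\{x\in[0,L]^K:\ x_a\ge r,\ z^rf(x)\le B\}.$$

On $[0,L]$, the function $\phi$ is the maximum of $L$ affine functions. Each of these sets is therefore the projection of a polytope with $O(KL)$ inequalities, using variables $y_c\in[\phi(x_c),1]$.

Balas's formulation [3] describes the convex hull of a union of polytopes by a linear system whose size is polynomial in their total size. We can thus minimize $\pi\cdot x$ over

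$$\bigcap_{a\ne b}\mathrm{conv}\big(X_{ab}\cap[0,L]^K\big)$$

in polynomial time. The minimizer $x$ costs at most $\pi\cdot x'\le\kappa+\varepsilon$. By Lemma 3, $2x$ lies in every $X_{ab}$. Output $2x$. ∎

## C Omitted proofs from Section 4

**The bound on $D$.** Every summand in the definition of $D$ is nonnegative, so we may restrict the sum to any set of columns.

For two labels in different families, use $t=1/2$ and the columns of the first label's family. They contribute at least $\frac12(\sqrt\Lambda-\sqrt\lambda)^2>2$.

For two labels in the same family, one is marked. Call it $(a,c)$, and call the other $(a,c')$, where $c'\ne c$. On the columns $(c,j)$ with $j\ne a$, the two rows equal $\lambda h$ and $\mu$. These columns have mass at least $(1-\mu)/h$. With $t=1-\gamma/4$, they contribute at least $(1-\mu)\lambda(t-\mu^{1-t})$, which is at least $1+\gamma/4$ by (2).

**Class sizes.** Let $S$ be the first $\lceil\varepsilon n/2\rceil$ vertices. Since $h^2\le n^{1/4}$, each label occurs $\Omega(n^{3/4})$ times in $S$ in expectation. By Chernoff's bound, w.h.p. the count of every label, both in $S$ and in $[n]$, is $1+o(1)$ times its mean. Both proofs below work on this event.

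### C.1 Proof of Lemma 4

Suppose $ac$ is an edge of $H$ and neither $a$ nor $c$ is heavy. The family $F_a$ has at least $(1-\mu-o(1))n/h$ plain vertices. At least $\varepsilon n/(2h)$ of them are never queried. Let $v$ be one of these, and let $\sigma'$ relabel $v$ as $(a,c)$. The labelings $\sigma$ and $\sigma'$ have the same families, so what follows also applies when the families are given to the learner.

The only pairs whose probabilities change are the pairs $uv$ with $u\in F_c$ and $\sigma_u\ne(c,a)$. Their probabilities rise from $\mu\ell/n$ to $p'=\lambda h\ell/n=o(1)$. By Lemma 1, a revealed pair multiplies the likelihood by a factor of at least one. An unrevealed pair multiplies it by at least $1-\rho_{uv}p'$.

Since $R_v=0$, we have $\rho_{uv}\le s+(1-s)wR_u$. Since $c$ is not heavy,

$$\sum_{u\in F_c}\rho_{uv}\le\big(s+(1-s)w(1-\varepsilon)+o(1)\big)\frac nh=\big(\rho(1-4\gamma)+o(1)\big)\frac nh.$$

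Also $\lambda\rho(1-4\gamma)=(1+\gamma)(1-4\gamma)\le1-3\gamma$. Therefore

$$\frac{\Pr(T\mid\sigma')}{\Pr(T\mid\sigma)}\ge\exp\Big(-(1+o(1))\,p'\sum_{u\in F_c}\rho_{uv}\Big)\ge n^{-1+3\gamma-o(1)}.$$

The prior ratio is at least $\mu/h$. Summing over $v$ and using $h\le n^\gamma$, Lemma 2 applies with

$$\Gamma=\frac{\varepsilon n}{2h}\cdot\frac\mu h\cdot n^{-1+3\gamma-o(1)}\ge n^{\gamma-o(1)}.\qquad∎$$

### C.2 Proof of Lemma 5

The learner queries each vertex at most once, so draw one response per vertex in advance. Round 1 queries $S$. Put $S_a=S\cap F_a$ and $C=12\lambda$.

**Step 1: Four high-probability events.** For a sum $X$ of independent Bernoulli variables we use the following bounds:

- $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ for $t\ge\mathbb EX$;
- $\Pr(X\le t)\le e^{-\mathrm{kl}(t,\mathbb EX)}$ for $t\le\mathbb EX$;
- $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

*(E1) Every vertex with label $(a,c)$, plain or marked, has fewer than $\delta\ell$ neighbors in $G$ outside $F_a\cup F_c$.*

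The vertices with labels $(a',a)$, $a'\ne a$, contribute at most $(1+o(1))\lambda\mu\ell$ to the mean. All others contribute at most $\mu\ell$. The mean is thus at most $3\lambda\mu\ell$. By (2), the failure probability is at most $n^{-2}$ per vertex.

*(E2) Every vertex has at most $C\ell$ neighbors in $G$ outside its family.*

The mean is at most $(1+o(1))\lambda\ell+3\lambda\mu\ell\le2\lambda\ell$. The failure probability is at most $(e/6)^{C\ell}\le n^{-2}$ per vertex.

*(E3) Let $v$ have a marked label $(a,c)$. Then $G_{\rm sub}$ and the response of $v$ together reveal at least $\delta\ell$ edges from $v$ to $F_c$. So do $G_{\rm sub}$ and the responses of all vertices of $F_c$.*

Each count is binomial with mean $(1+o(1))\rho\lambda\ell=(1+\gamma+o(1))\ell$. The failure probability is at most $n^{-\mathrm{kl}(\delta,1+\gamma)+o(1)}=o(1/n)$ per vertex.

*(E4) Let $P$ be a nonempty subset of $S_a$ with $|P|\le|S_a|/2$, or a single vertex of $F_a\setminus S$. Then Round 1 reveals more than $C\ell|P|$ edges between $P$ and $S_a\setminus P$.*

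The mean is at least

$$|P|\cdot\frac{|S_a|}2\cdot\frac{w\Lambda h\ell}n=(60+o(1))\lambda\ell|P|\ge4C\ell|P|.$$

The failure probability is at most $n^{-6|P|}$, and there are at most $n^j$ sets of size $j$.

By union bounds, all four events hold w.h.p. The rest of the argument is deterministic.

**Step 2: Finding the families.** Call $P\subseteq S$ *closed* if no vertex of $S$ has more than $C\ell$ revealed neighbors on the opposite side of the cut $(P,S\setminus P)$. By (E2), every $S_a$ is closed. A closed set cannot split any $S_a$: by (E4), the smaller piece would contain a vertex with more than $C\ell$ revealed neighbors across the cut.

The sets $S_a$ are therefore exactly the minimal nonempty closed sets, and exhaustive search finds them. By (E2) and (E4), each vertex outside $S$ has more than $C\ell$ revealed neighbors in exactly one $S_a$, the one in its own family. This recovers all families.

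**Step 3: Finding $H$.** Say that $v\in F_a$ *points at* $F_c$, for $c\ne a$, if at least $\delta\ell$ edges from $v$ to $F_c$ have been revealed. By (E1), this happens only if $v$ has label $(a,c)$. By (E3), a vertex with that label does point at $F_c$ once either it or all of $F_c$ has been queried.

Every marked label occurs in $S$. After Round 1, the learner therefore knows which of the recovered families are adjacent in $H$.

**Step 4: Round 2.** Compute a minimum vertex cover of this graph, and query each unqueried vertex in the corresponding families once. The total number of queries is at most

$$|S|+(1+o(1))\,\tau(H)\frac nh\le\Big(\frac{\tau(H)}h+\varepsilon\Big)n.$$

For each marked label $(a,c)$, one of $F_a$ and $F_c$ has now been queried completely. Every marked vertex thus points at its target family and at no other, and no plain vertex points at any family. Grouping the vertices by family and target gives the exact partition.

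A learner who queries every vertex once has all the responses used above, and can compute the same output. ∎
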